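# A short proof of the regret bound for π-GP-UCB in the Matérn kernel RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Janz, Burt and González (2020) showed that their algorithm π-GP-UCB has sublinear regret on the reproducing kernel Hilbert space (RKHS) of a Matérn kernel, for every smoothness $\nu>1$ and dimension $d$. We give a short proof of their bound, with the algorithm's parameters unchanged and for every initial cover they allow. The central estimate, on the information gain of a small cube, follows from Taylor's theorem for the kernel and Hadamard's inequality. It needs no eigenvalues, feature maps or projections. The only probabilistic input is the standard confidence interval for kernel regression on a fixed set.

## 1 Introduction

In bandit optimisation, an agent tries to maximise an unknown function $f$ on $\mathcal X=[0,1]^d$. At each step $t=1,\dots,T$ it uses past data to choose $x_t\in\mathcal X$ and receives
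$$y_t=f(x_t)+\epsilon_t,$$
where $\epsilon_t$ is $L$-subGaussian conditionally on $x_t$ and the past. With $x^\star$ a maximiser of $f$, its regret is
$$R_T=\sum_{t=1}^T\big(f(x^\star)-f(x_t)\big).$$

When $f$ has bounded norm in an RKHS, Gaussian process regression supplies an upper confidence bound (UCB) for $f$, and the agent can query the point where that bound is largest (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). The width of the bound depends on a log-determinant called the information gain. For Matérn kernels this quantity can grow polynomially in $T$, which may make the regret guarantee vacuous.

The π-GP-UCB algorithm of Janz et al. (2020) avoids this by covering $\mathcal X$ with cubes, running a separate regression on each, and subdividing cubes as they fill with data. Their main theorem is that, for $\nu>1$ and with high probability,
$$R_T=\widetilde O\Big(T^{\frac{d(2d+3)+2\nu}{d(2d+4)+4\nu}}\Big).$$

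Their proof has three substantial parts, and we replace each with a shorter argument.

1. *Information gain on a cube.* The original uses the asymptotic spectrum of an integral operator, and recent alternatives use projections in a feature space. We expand the determinant column by column.
2. *Number of cubes.* The original solves a relaxed optimisation problem over splitting histories. We observe that a cube which splits either has large volume or has received many queries.
3. *Concentration.* The original develops a stopping-time argument for a random family of sets. We use a union bound over fixed sets, because the algorithm's own intervals need to be valid only at $x^\star$.

The summation that combines these parts follows Janz et al. (2020). We assume none of their lemmas.

## 2 Background

Throughout, $T\ge2$ and the regularisation parameter is $\alpha=1+2/T\in[1,2]$.

**Gaussian process regression.** For $A\subset\mathcal X$, let $n_t^A$ be the number of steps $s\le t$ with $x_s\in A$. Let $K_t^A$ be the kernel matrix of these queries, $y^A_{1:t}$ their observed values, and $k_t^A(x)$ the vector of their kernel values with $x$. The regressor on $A$ is given by
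$$\mu_t^A(x)=k_t^A(x)^\top(K_t^A+\alpha I)^{-1}y_{1:t}^A,\qquad \sigma_t^A(x)^2=k(x,x)-k_t^A(x)^\top(K_t^A+\alpha I)^{-1}k_t^A(x).$$
We assume $k(x,x)\le1$, so that $\sigma_t^A\le 1$.

**Information gain.** Write $\gamma_t^A=\frac12\log\det(I+K_t^A/\alpha)$, which is zero when $A$ holds no data. It changes only when $x_t\in A$. In that case the Schur complement formula and the inequality $\log(1+u)\ge u/2$ on $[0,1]$ give
$$\gamma_t^A-\gamma_{t-1}^A=\tfrac12\log\big(1+\sigma_{t-1}^A(x_t)^2/\alpha\big)\ge\tfrac18\,\sigma_{t-1}^A(x_t)^2. \tag{1}$$

**Matérn kernel family.** A Matérn kernel with smoothness $\nu$ and lengthscale $\ell$ is $k(x,x')=\kappa(x-x')$, where
$$\kappa(r)=\int_{\mathbb R^d} e^{i\omega\cdot r}\lambda(\omega)\,d\omega,\qquad \lambda(\omega)\propto(1+\ell^2\|\omega\|_2^2)^{-\nu-d/2}.$$
Let $\nu>1$, and let $p$ be the largest integer strictly below $2\nu$. Since $\lambda$ has a finite $p$th moment, $\kappa$ has bounded continuous derivatives up to order $p$. Taylor's theorem gives a polynomial $Q$ of degree less than $p$ and a constant $c=c(d,\nu,\ell)$ such that
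$$|\kappa(r)-Q(r)|\le c\,\|r\|_\infty^p\qquad\text{for all }r\in\mathbb R^d. \tag{2}$$
This is the only property specific to the Matérn family that we use.

**Confidence intervals on a fixed set.** Suppose $\|f\|_{\mathcal H_k}\le B$, and define
$$w_t^A(\eta)=B+L\sqrt{2\big(\gamma_t^A+\log(1/\eta)\big)}.$$
For any fixed cube $A\subset\mathcal X$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
$$|\mu_t^A(x)-f(x)|\le w_t^A(\eta)\,\sigma_t^A(x)\qquad\text{for all }t\ge0,\ x\in A. \tag{3}$$
This is the usual self-normalised bound (Abbasi-Yadkori, 2013; see also Chowdhury and Gopalan, 2017). Appendix A derives this exact form from a published statement.

## 3 Main contribution

The constants of Janz et al. (2020) are
$$b=\frac{d+1}{d+2\nu},\qquad q=\frac{bd}{1+bd}=\frac{d(d+1)}{d(d+2)+2\nu}.$$
We need two relations between them:
$$\frac{q}{bd}=1-q\qquad\text{and}\qquad 1\le\frac1b\le p. \tag{4}$$
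The first is immediate. For the second, $1/b=1+\frac{2\nu-1}{d+1}$ lies in $[1,\nu+\frac12]$, and averaging $p\ge2$ with $p\ge2\nu-1$ gives $p\ge\nu+\frac12$.

A *cube* is a closed, axis-parallel hypercube in $\mathcal X$, and $\rho_A$ is the side length of the cube $A$. Halving every side of $A$ produces its $2^d$ *children*.

**The π-GP-UCB algorithm.** The inputs are $B$, $L$, $T$, a level $\delta\in(0,1)$, and a cover $\mathcal A_1$ of $\mathcal X$ by at most $aT^q$ cubes with disjoint interiors, where $a$ is a constant. These cubes may have different sizes. Step $t$ has two stages.

*Point selection.* The query $x_t$ maximises
$$\mathrm{UCB}_t(x)=\max_{A\in\mathcal A_t:\,x\in A}\ \mu_{t-1}^A(x)+\widehat\beta_t^A\sigma_{t-1}^A(x),\qquad \widehat\beta_t^A=w_{t-1}^A\Big(\frac{\delta}{4e(t+1)^{bd}}\Big).$$

*Splitting rule.* Every $A\in\mathcal A_t$ with $\rho_A^{-1/b}<n_t^A+1$ is replaced by its children. The result is $\mathcal A_{t+1}$.

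The factor $e$ accounts for the term $+1$ under the square root in the original multiplier. That multiplier is printed with $\gamma_t^A$, whereas we write $\gamma_{t-1}^A$, the value available before the query. The proof below is unchanged if the candidate point is included in the information gain.

**Properties of algorithm.** From now on, $C$ denotes a constant that depends only on $d,\nu,\ell,a$ and may change between occurrences.

Call $m_A=\lfloor\rho_A^{-1/b}\rfloor\ge1$ the *capacity* of $A$. The splitting condition says exactly that $n_t^A\ge m_A$. Initial cubes are empty, a cube gains at most one point per step, and a child has at least twice its parent's capacity because $1/b\ge1$. By induction from parent to child:

> **(★)** A cube $A$ enters the cover holding at most $m_A/2$ points, and leaves it when it holds exactly $m_A$.

**Lemma 1.** *If $K$ is the kernel matrix of any $n\le m_A$ points of a cube $A$, with repetitions allowed, then $\log\det(I+K/\alpha)\le C\log(n+1)$.*

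**Lemma 2.** *The set $\widetilde{\mathcal A}_T=\bigcup_{t\le T}\mathcal A_t$ has at most $CT^q$ elements.*

Both lemmas are deterministic. They lead to the main theorem of Janz et al. (2020), with its logarithmic factors made explicit.

**Theorem 1.** *Let $k\le1$ be a Matérn kernel on $[0,1]^d$ with $\nu>1$, let $\|f\|_{\mathcal H_k}\le B$, and let the noise be conditionally $L$-subGaussian. For any $\delta\in(0,1)$, with probability at least $1-\delta$, π-GP-UCB satisfies*
$$R_T\le C\Big(B+L\sqrt{\log(T/\delta)}\Big)\sqrt{\log T}\;T^{\frac{d(2d+3)+2\nu}{d(2d+4)+4\nu}}.$$

Their second theorem follows from Lemma 1 without reference to the algorithm.

**Theorem 2.** *For the same kernel and any $x_1,\dots,x_T\in\mathcal X$, we have $\gamma_T^{\mathcal X}\le CT^q\log T$.*

## 4 Proof of results

By (★) and Lemma 1,
$$\gamma_{t-1}^A\le\gamma_t^A\le C\log T\qquad\text{for all }t\le T,\ A\in\mathcal A_t, \tag{5}$$
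wherever the query $x_t$ falls. Put $\Lambda=B+L\sqrt{\log(T/\delta)}$. We use the following consequence of (3), proved in Section 4.3.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all $t\le T$:*

*(i) $\mathrm{UCB}_t(x^\star)\ge f(x^\star)$;*

*(ii) $\mu_{t-1}^A(x)+\widehat\beta_t^A\sigma_{t-1}^A(x)\le f(x)+C\Lambda\,\sigma_{t-1}^A(x)$ for all $A\in\mathcal A_t$ and $x\in A$.*

*Proof of Theorem 1.* Let $A_t\in\mathcal A_t$ attain the maximum defining $\mathrm{UCB}_t(x_t)$, and write $s_t=\sigma_{t-1}^{A_t}(x_t)$. On the event of Lemma 3,
$$f(x^\star)\le\mathrm{UCB}_t(x^\star)\le\mathrm{UCB}_t(x_t)\le f(x_t)+C\Lambda s_t.$$
For each $A\in\widetilde{\mathcal A}_T$, summing (1) and applying (5) gives $\sum_{t\le T:\,A_t=A}s_t^2\le C\log T$. By Cauchy–Schwarz and Lemma 2,
$$R_T\le C\Lambda\sqrt{T\,|\widetilde{\mathcal A}_T|\log T}\le C\Lambda\sqrt{\log T}\;T^{(1+q)/2}.$$
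The exponent $(1+q)/2$ is the one stated. ∎

*Proof of Theorem 2.* Divide $\mathcal X$ into $\lceil T^{q/d}\rceil^d\le2^dT^q$ equal cubes, and assign each query to one cube containing it. By (4), the common capacity $m$ is at least $T^{1-q}/2$. Within each cube, arrange the queries in groups of size $m$, with at most one smaller group. There are at most $2^dT^q+T/m\le CT^q$ groups.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Apply this to $I+K_T^{\mathcal X}/\alpha$ with one block per group, and bound each block by Lemma 1. ∎

### 4.1 Proof of Lemma 1, information gain on a cube

Let the points be $z_1,\dots,z_n$, with $n\ge1$. Write
$$I+K/\alpha=P+W,\qquad P_{ij}=Q(z_i-z_j)/\alpha .$$
Each column of $P$ lists the values at $z_1,\dots,z_n$ of a polynomial of degree less than $p$. Hence $P$ has rank at most $D=p^d$.

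By (2) and (4), the diagonal entries of $W$ equal one, and its other entries have absolute value at most $c\rho_A^p\le c\rho_A^{1/b}\le c/n$. The columns of $W$ therefore have Euclidean length at most $(1+c^2/n)^{1/2}$. Since $|\kappa|\le1$, the columns of $P$ have length at most $(1+c)\sqrt n$.

By linearity in each column, $\det(P+W)$ is the sum of the $2^n$ determinants formed by taking each column from either $P$ or $W$. Any term with more than $D$ columns from $P$ vanishes, which leaves at most $(n+1)^D$ terms. Hadamard's inequality bounds each of them by the product of its column lengths. As $(1+c^2/n)^{n/2}\le e^{c^2/2}$,
$$\det(I+K/\alpha)\le(n+1)^D\big((1+c)\sqrt n\big)^De^{c^2/2}.$$
Taking logarithms proves the lemma. ∎

### 4.2 Proof of Lemma 2, number of cubes

There are at most $aT^q$ initial cubes and each split creates $2^d$ more, so it suffices to count the cubes that split.

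*Volume at least $T^{-q}$.* If two distinct cubes used by the algorithm have overlapping interiors, one descends from the other and has at most half its volume. For each integer $i\ge0$, the cubes with volume in $[2^iT^{-q},2^{i+1}T^{-q})$ therefore have disjoint interiors, and there are at most $2^{-i}T^q$ of them. Summing over $i$ gives at most $2T^q$ cubes.

*Volume less than $T^{-q}$.* By (4), such a cube has $\rho_A^{-1/b}>T^{1-q}$. If it splits, then by (★) it received at least $m_A/2\ge T^{1-q}/4$ queries while in the cover. Each of the $T$ queries lies in at most $2^d$ cubes of the current cover, so at most $2^{d+2}T^q$ such cubes split. ∎

### 4.3 Proof of Lemma 3, confidence bounds

Say that a cube has *depth* $j$ if it arises from an element of $\mathcal A_1$ by $j$ halvings. If such a cube is in $\mathcal A_t$, then
$$2^j\le2t^b. \tag{6}$$
This is clear for $j=0$. For $j\ge1$, its parent has side at most $2^{1-j}$ and split while holding at most $t-1$ points, so $2^{(j-1)/b}<t$.

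(i) Before any data are seen, fix cubes $A_0^\star\supset A_1^\star\supset\cdots$ containing $x^\star$, with $A_0^\star\in\mathcal A_1$ and each a child of the one before. Every cover $\mathcal A_t$ includes one of them. Apply (3) to each $A_j^\star$ with $\eta_j=2^{-j-2}\delta$, for a total failure probability of at most $\delta/2$. If $A_j^\star\in\mathcal A_t$, then (6) gives
$$\eta_j\ge\frac{\delta}{8t^b}\ge\frac{\delta}{4e(t+1)^{bd}}.$$
Thus $\widehat\beta_t^{A_j^\star}\ge w_{t-1}^{A_j^\star}(\eta_j)$, and (i) follows.

(ii) By (6), every cube used up to time $T$ has a depth $j$ with $2^j\le2T$. The cubes of these depths form a deterministic family of size $N\le2(2T)^d|\mathcal A_1|$. Apply (3) to each with $\eta=\delta/(2N)$, for a further failure probability of at most $\delta/2$. For $A\in\mathcal A_t$, the bounds (5) and $\log(2N)\le C\log T$ give
$$w_{t-1}^A(\eta)+\widehat\beta_t^A\le C\Lambda,$$
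and (ii) follows. ∎

## 5 Related work

*Analyses of partitioned algorithms.* Janz et al. (2020) bound local information gain using Theorem 8 of Srinivas et al. (2010) and an eigenvalue estimate of Seeger et al. (2008), which rests on Widom's theorem. An erratum notes an omitted $o(1)$ term in this step and refers to Chapter 4 of Janz (2022) for the repair; we have not compared our argument with that chapter. Lemma 1 is non-asymptotic, so the issue does not arise here. Vakili and Olkhovskaya (2023) reach the optimal exponent with a different splitting threshold, working from conditions on Mercer eigenvalues and eigenfunctions on subcubes. Maran and Szepesvári (2026) adapt the partition to misspecified rewards.

The original concentration argument also uses $|\mathcal A_t|\le4(t+1)^{bd}$, which fails at $t=1$ for large initial covers. Lemma 3 does not need this inequality, since the multiplier $w_{t-1}^A(\eta)$ in part (ii) appears only in the analysis.

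*Information gain by projection.* The shortest alternatives to Lemma 1 that we know build on the projection argument of Vakili et al. (2021). Wang and Zhang (Section 4.3) and the preprint *Posterior-Width UCB* (2026, Appendix C.2) pass to Fourier features and approximate these by Taylor polynomials. They then project to split $K$ into positive semidefinite parts of low rank and small trace, and bound the log-determinant of the sum. Janz, Akhavan and Tsybakov (2026) obtain such a splitting from sampling inequalities and prove sharp global rates, which are stronger than Theorem 2. In Section 4.1 the two parts need not be positive semidefinite. This is what allows us to omit the feature space and the projection, and to expand the scalar function $\kappa$ directly.

*Sources of the techniques.* Expanding a determinant and bounding its terms by Hadamard's inequality goes back to Fredholm (1903). Entrywise Taylor expansion of kernel matrices is standard in work on the flat limit (Barthelmé and Usevich, 2021). Balancing volume against mass in an adaptive dyadic partition is in the spirit of Birman and Solomyak (1967), and (★) is the familiar accounting for doubling schemes. Asking for optimism only along the branch that contains a maximiser is an idea from hierarchical optimisation (Bubeck et al., 2011). Our contribution is the use of these devices to shorten this proof.

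## 6 Discussion

The regret bound for π-GP-UCB follows from one Taylor estimate, the doubling of capacities and the fixed-set confidence interval. The particular values of $b$ and $q$ enter only through (4). The same proof therefore applies to any stationary kernel $k\le1$ with $p\ge1$ bounded continuous derivatives, for any $b\in[1/p,1]$ and $q=bd/(1+bd)$.

We have kept the original splitting threshold, and with it the original exponent. That exponent exceeds the one in the $\Omega(T^{(d+\nu)/(d+2\nu)})$ lower bound of Scarlett et al. (2017), and we claim no improvement on it.

## Appendix A: Proving (3), concentration on a fixed set

This derivation is standard, and we include it to fix the constants. It starts from the following result (Abbasi-Yadkori, 2013, Corollary 3.5; Whitehouse et al., 2023, Theorem 1).

> Let $(\phi_t)$ be a predictable sequence in a separable Hilbert space, and let $(\epsilon_t)$ be adapted and conditionally $L$-subGaussian. For $\alpha>0$, put $S_t=\sum_{s\le t}\epsilon_s\phi_s$ and $V_t=\alpha I+\sum_{s\le t}\phi_s\otimes\phi_s$. For $\eta\in(0,1)$, with probability at least $1-\eta$, for all $t\ge0$,
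> $$\|V_t^{-1/2}S_t\|^2\le L^2\big(\log\det(V_t/\alpha)+2\log(1/\eta)\big).$$

Take $\phi_s=\mathbf 1\{x_s\in A\}\,k(x_s,\cdot)\in\mathcal H_k$, which is predictable because $A$ is fixed. The usual ridge regression identities read
$$\log\det(V_t/\alpha)=2\gamma_t^A,\qquad \mu_t^A-f=V_t^{-1}(S_t-\alpha f),\qquad \sigma_t^A(x)=\sqrt\alpha\,\|V_t^{-1/2}k(x,\cdot)\|.$$
By Cauchy–Schwarz and $V_t\succeq\alpha I$,
$$|\mu_t^A(x)-f(x)|\le\sigma_t^A(x)\big(\alpha^{-1/2}\|V_t^{-1/2}S_t\|+B\big).$$
Since $\alpha\ge1$, this gives (3). ∎
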